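# The Sample Complexity of Every Generalized Rate Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to train a stochastic classifier whose objective and constraints are arbitrary functions of its rates on $K$ distributions, when the learner chooses which distribution to sample. No convexity is assumed. For Lipschitz metrics and VC dimension $d$, the minimax sample complexity is $d\,\tau(\Theta(\epsilon))$, up to logarithms and an additive term independent of $d$. Here $\tau$ is the value of a finite-dimensional problem that involves only the objective and constraints. A single three-player algorithm attains this bound for every metric. We evaluate $\tau$ for parity in any smooth statistic without critical points, and find exactly three regimes. In particular, predictive parity over many groups requires order $d/\epsilon^3$ samples, whereas equal opportunity requires order $d/\epsilon^2$.

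## 1 Introduction

A classifier is often judged by a non-linear function of its rates on several subpopulations. The F-measure and G-mean are functions of this kind, as are fairness requirements such as predictive parity [6]. Narasimhan, Cotter and Gupta [16] call them *generalized rate metrics*, and optimize them through a game among the model, slack variables and Lagrange multipliers. Their guarantees cover convex metrics. For sums of ratios they give heuristics.

We ask how much data these problems require. Estimating each of $K$ rates uniformly over a class of VC dimension $d$ takes about $dK/\epsilon^2$ samples, and this suffices for any Lipschitz metric. For the worst-group error, a learner that chooses where to sample needs only $\tilde O((d+K)/\epsilon^2)$ [19]. Which metrics allow this saving, and what lies between the two extremes?

We answer both questions. To every objective and set of constraints we attach a modulus, and prove that it governs the minimax error from above and from below. Finding the sample complexity of a metric then becomes a problem about at most $K+1$ pairs of points in $[0,1]^K$. Table 1 shows the outcome for parity constraints.

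**Table 1.** Equalizing a statistic across $G$ groups to accuracy $\epsilon$ (Theorem 4). Entries are tight up to logarithms and an additive $G/\epsilon^2$.

| Level sets of the statistic | Examples | Samples |
|---|---|---|
| Parallel hyperplanes | True-positive rate, coverage | $d/\epsilon^2$ |
| Non-parallel hyperplanes | Precision, F-measure, win-loss ratio | $d\min\{G,1/\epsilon\}/\epsilon^2$ |
| Not all convex | G-mean, H-mean | $dG/\epsilon^2$ |

### 1.1 Related work

Reductions to cost-sensitive learning handle linear constraints [1], convex and fractional-linear metrics [16, 17], and arbitrary Lipschitz metrics of a constant number of rates [2]. They do not optimize how samples are divided among the distributions.

That question is the subject of multi-distribution learning [3, 12], which concerns the worst-group error. The closest work to ours is that of Zhang et al. [19]. They prove the $\tilde O((d+K)/\epsilon^2)$ bound, and a lower bound of order $dK/\epsilon^2$ for selecting a single deterministic model. Peng [18] independently obtained a nearly matching upper bound. Later work studies rounds of adaptivity [13] and bounded label noise [14]. We borrow from [19] the reuse of training samples across rounds. We know of no published characterization for general metrics. The exponent three also arises for multicalibration [7], which concerns real-valued predictors and a single distribution.

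Several of our tools are classical. The modulus is in the spirit of Donoho and Liu [8], Chernoff's allocation problem [5], and the decision-estimation coefficient [10]. The multiplier update comes from packing and covering algorithms [4, 11]. Keeping a validation sample until it triggers an update is an idea from adaptive data analysis [9].

## 2 Problem Setup and Contributions

**Notations.** We write $c,C$ for positive constants, universal unless stated otherwise, and $a_+=\max\{a,0\}$. The Hellinger distance between $a,b\in[0,1]$ is given by
$$H^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .$$

Let $\{f_\theta:\mathcal X\to\{\pm1\}\}_{\theta\in\Theta}$ be a known class of VC dimension at most $d\ge1$, satisfying the usual measurability conditions. Let $D_1,\dots,D_K$ be unknown distributions on $\mathcal X\times\{\pm1\}$, with $K\ge2$. The rates are $R_k(\theta)=\mathbf P_{D_k}(f_\theta(X)=Y)$. A *stochastic model* $\mu\in\Delta_\Theta$ is a finitely supported distribution on $\Theta$. Its rate vector is $\mathbf R(\mu)=\mathbf E_{\theta\sim\mu}\mathbf R(\theta)$.

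### 2.1 Objectives and Constraints

Given lower semicontinuous $\psi,\phi:[0,1]^K\to\mathbb R\cup\{+\infty\}$, we consider
$$v^*=\inf\{\psi(\mathbf R(\mu)):\ \mu\in\Delta_\Theta,\ \phi(\mathbf R(\mu))\le0\},\tag{P}$$
and assume $v^*<\infty$. Any number of constraints can be combined by taking $\phi=\sup_j\phi^j$. The error of a rate vector $u$ relative to a value $v$ is
$$\mathrm{err}_v(u)=\max\{0,\ \psi(u)-v,\ \phi(u)\}.$$

A learner with *budget* $n$ makes at most $n$ draws, choosing the distribution for each in light of the earlier ones. Let $n^*(\epsilon,d)$ be the least budget with the following property. For every class of VC dimension at most $d$, some learner returns $\hat\mu\in\Delta_\Theta$ with $\mathrm{err}_{v^*}(\mathbf R(\hat\mu))\le\epsilon$ with probability at least $2/3$, for all distributions with $v^*<\infty$.

### 2.2 Limitations of Linear Coupling

The game in [16] ties the rates to slack variables $\xi$ through the term $\sum_k\lambda_k(R_k(\mu)-\xi_k)$. This controls the *average* rates in terms of the *average* slack. Without convexity, an average of good slack vectors may be bad, so the control is of little use. The algorithms of [12, 18, 19] also rely on averaging.

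### 2.3 Our Contributions

- We give one algorithm for all problems (P), with error bounded by a modulus of $(\psi,\phi)$ (Theorem 1).
- We prove a matching lower bound for each $(\psi,\phi)$, which characterizes the sample complexity (Theorems 2 and 3).
- We classify smooth parity constraints (Theorem 4). For predictive parity, we extend the lower bound to learners that may output any classifier (Theorem 5).

## 3 Sample Complexity of General Metrics

### 3.1 The Modulus

**Definition 1.** A *$\sigma$-configuration* consists of a value $v\in\mathbb R$, a finite probability vector $p$, and pairs $x^i,z^i\in[0,1]^K$ such that
$$\mathrm{err}_v(z^i)=0\ \text{ for all } i,\qquad \sum_i p_i\,H^2(x^i_k,z^i_k)\le\sigma^2\ \text{ for all }k .$$
Its *gap* is the minimum of $\mathrm{err}_v$ over the convex hull of the $x^i$. The *modulus* $\omega(\sigma)$ is the supremum of the gaps of all $\sigma$-configurations. We set
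$$\tau(\epsilon)=\sup\{\sigma^{-2}:\ \omega(\sigma)>\epsilon\},\qquad \sup\emptyset=0 .$$

By Carathéodory's theorem, $K+1$ of the pairs can be reweighted to reproduce all $K$ sums. Discarding the others cannot decrease the gap, so $K+1$ pairs suffice.

For intuition, view $z^i$ as the rates of a good model that may be hidden among $2^d$ look-alikes with rates $x^i$. Finding it requires sample sizes with $\sum_kn_kH^2(x^i_k,z^i_k)\gtrsim d$. By linear programming duality, meeting this requirement for every $i$ costs about $d/\sigma^2$ samples, for the best choice of $p$. A learner that spends less can only mix look-alikes, and so suffers the gap.

### 3.2 Three-player Game with Squared Coupling

We replace the linear coupling by squared Hellinger distances, so that errors in different rounds cannot cancel. The multipliers now set the sample sizes. The model and slack players propose the best outcome consistent with the training data. The multiplier player audits the proposal and raises the weights of the rates on which it was wrong.

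For a budget $n$ and confidence $\delta$, put
$$m=\Big\lfloor\frac{n}{7K\log_2K}\Big\rfloor,\quad \beta=64\ln\frac K\delta,\quad \rho^2=\frac\beta m,\quad \Gamma=d\ln\frac{en}d,\quad B=16\Big(\Gamma+\ln\frac4\delta\Big).$$
Given sample sizes $n_1,\dots,n_K$, let $Q(a,b)=\sum_kn_k\big(H^2(a_k,b_k)-\rho^2\big)_+$.

**Algorithm 1: Sample-allocating Optimizer**

Initialize multipliers $\lambda_k=1$ and counters $c_k=0$. For $t=1,2,\dots$, while $\|\lambda\|_1<K^2$:

1. Let $n_k$ be the least element of $\{m,2m,4m,\dots\}$ that is at least $Km\lambda_k/\|\lambda\|_1$. Extend the training sequence from $D_k$ to length $n_k$ if it is shorter. Let $\hat R_k$ be the empirical rate on its first $n_k$ points.
2. Choose $(\mu^t,\xi^t)$ to minimize $\psi(\xi)$ subject to $\phi(\xi)\le0$ and $Q(\hat{\mathbf R}(\mu),\xi)\le B$. Break ties by a fixed rule, and abort if no finite value is attainable.
3. For each $k$, draw a separate audit sample of size $m$ from $D_k$, unless one is already held. Let $a_k$ be the rate of $\mu^t$ on it. Set $x^t_k=\xi^t_k$ if $H(a_k,\xi^t_k)\le6\rho$, and $x^t_k=a_k$ otherwise.
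4. Put $\ell^t_k=H^2(x^t_k,\xi^t_k)$. If $\ell^t=0$, leave the loop.
5. Let $y_t=\min_{k:\ell^t_k>0}(1-c_k)/\ell^t_k$, and add $y_t\ell^t_k$ to each $c_k$. For every $k$ with $c_k=1$, double $\lambda_k$, reset $c_k$ to zero, and discard the audit sample from $D_k$.

Finally, let $\hat v=\max_t\psi(\xi^t)$ and choose a probability vector $q$ minimizing $\mathrm{err}_{\hat v}(\sum_tq_tx^t)$. Return $\hat\mu=\sum_tq_t\mu^t$ and $u=\sum_tq_tx^t$.

**Theorem 1.** *Let $0<\delta\le1/2$ and $n\ge\max\{d,7K\log_2K\}$. Algorithm 1 draws at most $n$ samples. With probability at least $1-\delta$,*
$$\mathrm{err}_{v^*}(u)\le\omega\left(C\sqrt{\frac{(d\ln(en/d)+\ln(1/\delta))\ln K}{n}}\right)$$
*and*
$$\max_kH(R_k(\hat\mu),u_k)\le C\sqrt{\frac{K\ln K\,\ln(K/\delta)}{n}} .$$

The proof is in Appendix B. The second bound does not involve the model class.

**Remark 1 (Computation).** The two minimizations are convex programs when $\psi$ and $\phi$ are convex. In general they are not. Our results concern samples and make no claim about running time.

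### 3.3 A Matching Lower Bound

**Theorem 2.** *Let $\epsilon<\omega(\sigma)$, $0<\eta\le\min\{\sigma^2,1/2\}$ and $d\ge C\ln(K/\eta)$. There is a class of at most $2^d$ decision stumps with the following property. For every learner with budget*
$$n\le\frac{c\,d}{\sigma^2\ln(1/\eta)},$$
*there are distributions with $v^*<\infty$ such that, with probability at least $1/2$, some $u$ satisfies $\|\mathbf R(\hat\mu)-u\|_\infty\le2\eta$ and $\mathrm{err}_{v^*}(u)>\epsilon$.*

The proof is in Appendix C. Neither theorem needs a Lipschitz assumption. With one, the auxiliary vector $u$ disappears and we obtain our main result.

**Theorem 3.** *Let $\psi$ and $\phi$ be $L$-Lipschitz in the $\ell_\infty$-norm, let $0<\epsilon\le1\le L$, and let $d\ge C\ln(KL/\epsilon)$. Then*
$$\frac{c\,d\,\tau(2\epsilon)}{\ln(KL/\epsilon)}\ \le\ n^*(\epsilon,d)\ \le\ \tilde O\Big(d\,\tau(\epsilon/2)+\frac{KL^2}{\epsilon^2}\Big),$$
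*where $\tilde O$ hides powers of $\ln(KL/\epsilon)$.*

The following lemma bounds $\tau$ from above. Both statements are proved in Appendix D.

**Lemma 1.** *If $\psi$ and $\phi$ are $L$-Lipschitz, then $\tau(\epsilon)\le KL^2/\epsilon^2$. Suppose also that, for every $v$, the set $\{\mathrm{err}_v=0\}$ is covered by $N$ convex sets on which $\mathrm{err}_v\le\epsilon/2$. Then $\tau(\epsilon)\le4NL^2/\epsilon^2$.*

**Remark 2 (Multi-distribution learning as a special case).** Convex problems have $N=1$. In particular, Theorem 3 recovers the rate of [19] for the worst-group classification error.

## 4 Parity Constraints

### 4.1 Case of a Smooth Statistic

Suppose there are $r$ slices of the population, each with $G$ groups, and we require parity within each slice. Ordinary parity is the case $r=1$. Group $g$ of slice $j$ has a block of rates $u_{jg}\in[0,1]^\nu$, so $K=\nu rG$.

Let $U\subset(0,1)^\nu$ be a compact convex set of acceptable blocks, with non-empty interior. Let the statistic $\chi$ be $C^2$ near $U$, with $\nabla\chi\ne0$ on $U$, and extend it to a Lipschitz function on the cube. The constraint is
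$$\phi(u)=\max\Big\{\max_{j,g}\mathrm{dist}_\infty(u_{jg},U),\ \max_{j,g,g'}|\chi(u_{jg})-\chi(u_{jg'})|\Big\}.$$

**Theorem 4.** *Let $\psi=0$, $G\ge3$ and $\epsilon\le\epsilon_0$. Exactly one of the following holds. The threshold $\epsilon_0$ and the implied constants depend only on $\chi$, $U$ and $r$.*

- *(a) On $U$, $\chi$ is a strictly monotone function of one linear form. Then $\tau(\epsilon)\asymp\epsilon^{-2}$.*
- *(b) All level sets of $\chi$ in $U$ are convex, but (a) fails. Then $\tau(\epsilon)\asymp\epsilon^{-2}\min\{G,\epsilon^{-r}\}$.*
- *(c) Some level set of $\chi$ in $U$ is not convex. Then $\tau(\epsilon)\asymp G\epsilon^{-2}$.*

*The upper bounds also hold for every convex $1$-Lipschitz $\psi$.*

The proof is in Appendix E. By (b), parity of a ratio within $r$ slices costs $d/\epsilon^{2+r}$ once there are enough groups. Thus every integer exponent above two occurs for a standard fairness criterion.

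### 4.2 Case of Predictive Parity

One might suspect that the exponent three comes from insisting on exact equality, or on mixtures of models in $\Theta$. We show that it survives when both requirements are dropped.

Consider $G$ groups with known base rates $\pi_g\in[1/4,3/4]$, and one distribution for each pair of group and label. The features need not reveal the group. The coverage and precision of group $g$ are
$$b_g=\pi_g\mathrm{TPR}_g+(1-\pi_g)\mathrm{FPR}_g,\qquad P_g=\frac{\pi_g\mathrm{TPR}_g}{\max\{b_g,1/8\}} .$$
We require $b_g\ge1/4$ and $|P_g-P_{g'}|\le\gamma$ for all $g,g'$, and let $\phi$ be the largest violation. The truncation at $1/8$ makes $\phi$ Lipschitz and has no effect near the feasible set.

**Theorem 5.** *Let $G\ge4$, $0\le\gamma\le1/100$, $\epsilon\le c$ and $d\ge C\ln(G/\epsilon)$.*

1. *For every convex $1$-Lipschitz objective, $n^*(\epsilon,d)=\tilde O\big((d\min\{G,1/\epsilon\}+G)/\epsilon^2\big)$.*
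2. *For some base rates and some class of VC dimension at most $d$, meeting the constraints to within $\epsilon$ with probability $2/3$ requires $c\,d\min\{G,1/\epsilon\}/\epsilon^2$ samples. This holds even if a deterministic model in the class is promised to be feasible and the learner may output any randomized classifier on $\mathcal X$.*

The proof is in Appendix F. For $1/\epsilon\le G\le d/\epsilon$, the sample complexity is therefore $\tilde\Theta(d/\epsilon^3)$.

## 5 Conclusion

The data needed to optimize a generalized rate metric is governed by one geometric quantity, and one algorithm attains it for all metrics. Three questions remain: whether the logarithms can be removed, what the best $d$-independent term is for each metric, and what replaces $\omega$ in general when the learner may output any classifier.

## A Preliminaries

The function $H$ is a metric and $H^2$ is jointly convex. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, and reading $0/0$ as $0$, we have the standard inequalities
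$$(a-b)^2\le H^2(a,b)\le\min\{2|a-b|,\ \mathrm{kl}(a\|b)\},\tag{1}$$
$$H^2(a,b)\le\frac{(a-b)^2}{a+b}+\frac{(a-b)^2}{2-a-b}.\tag{2}$$
For $b\in[\eta,1-\eta]$ we also have
$$\mathrm{kl}(a\|b)\le13\ln(1/\eta)\,H^2(a,b).\tag{3}$$
To see this, let $w\le1/\eta$ be the likelihood ratio. Then $\mathrm{kl}$ and $H^2$ are the $\mathrm{Ber}(b)$-means of $w\ln w-w+1$ and $(\sqrt w-1)^2$. For $w\le4$, the first is at most $(w-1)^2\le9(\sqrt w-1)^2$. For $w>4$, it is at most $w\ln(1/\eta)\le4\ln(1/\eta)(\sqrt w-1)^2$.

We use two classical results. By the Sauer–Shelah lemma, $\Theta$ induces at most $e^\Gamma$ labelings of any $n$ points. By Hoeffding [15], the average $\hat a$ of $m$ i.i.d. $[0,1]$-valued variables with mean $a$ satisfies $\mathbf P(m\,\mathrm{kl}(\hat a\|a)>\beta)\le2e^{-\beta}$.

## B Proof of Theorem 1

We regard all training sequences and audit samples as drawn independently in advance and revealed when requested. Let $T$ be the last round, $\lambda^t$ the multipliers at the start of round $t$, and $W_t=\|\lambda^t\|_1$. Thus $K=W_1\le\dots\le W_T<K^2$.

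### B.1 Sample Count

**Lemma 2.** *Whatever values the $\ell^t$ take, $T\le K^2$ and at most $n$ samples are drawn.*

*Proof.* By concavity of the logarithm, the number of doublings before round $T$ is
$$\sum_k\log_2\lambda^T_k\le K\log_2(W_T/K)\le K\log_2K .$$
Every earlier round has a doubling, so $T\le1+K\log_2K\le K^2$. The audits use at most $Km(1+\log_2K)$ points.

Since $W_t$ is non-decreasing,
$$\max_{t\le T}\frac{\lambda^t_k}{W_t}\le\frac{1}{K}+\sum_{t<T}\frac{\lambda^{t+1}_k-\lambda^t_k}{W_{t+1}} .$$
Summed over $k$, the right side equals $1+\sum_{t<T}(1-W_t/W_{t+1})\le1+\ln K$. In round $t$ we have $n_k\le m+2Km\lambda^t_k/W_t$. Hence training uses at most $Km(3+2\ln K)$ points. The total is at most $7Km\log_2K\le n$. ∎

### B.2 Accuracy of the Estimates

**Lemma 3.** *With probability at least $1-\delta/2$, we have $Q(\hat{\mathbf R}(\mu),\mathbf R(\mu))\le B$ for all $\mu\in\Delta_\Theta$ in every round.*

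*Proof.* In every round, each $n_k/m$ is an integer in $[1,2K]$, and $\sum_kn_k\le3Km\le n/2$. Fix a set $S\subseteq[K]$ of size $s\ge1$, and sizes $(n_k)_{k\in S}$ of this kind. Define
$$A(\theta)^2=\sum_{k\in S}n_kH^2(\hat R_k(\theta),R_k(\theta)).$$
By (2), each summand has expectation at most $n_k\mathrm{Var}(\hat R_k)\big(\frac1{R_k}+\frac1{1-R_k}\big)=1$; it vanishes if $R_k\in\{0,1\}$. So for each fixed $\theta$, $A(\theta)\le\sqrt{2s}$ with probability at least $1/2$.

Let $\hat R'_k$ be computed from an independent copy of the samples. The triangle inequality gives, for $\zeta>0$,
$$\mathbf P\Big(\sup_\theta A(\theta)>\sqrt\zeta+\sqrt{2s}\Big)\le2\,\mathbf P\Big(\sup_\theta\sum_{k\in S}n_kH^2(\hat R_k(\theta),\hat R'_k(\theta))>\zeta\Big).$$
Pair the two samples, condition on the unordered pairs, and fix one of the at most $e^\Gamma$ labelings. Suppose that on $j$ pairs from $D_k$ exactly one point is classified correctly. Then $n_k(\hat R_k-\hat R'_k)$ is a sum of $j$ independent signs, which we write as $\sqrt j\,Z_k$, with $Z_k=0$ if $j=0$. Both $n_k(\hat R_k+\hat R'_k)$ and $n_k(2-\hat R_k-\hat R'_k)$ are at least $j$. So (2) gives $n_kH^2(\hat R_k,\hat R'_k)\le2Z_k^2$.

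For an independent standard Gaussian $g$,
$$\mathbf Ee^{Z_k^2/4}=\mathbf Ee^{Z_kg/\sqrt2}\le\mathbf Ee^{g^2/4}=\sqrt2 .$$
The $Z_k$ are independent, so the probability that $\sup_\theta A(\theta)>\sqrt\zeta+\sqrt{2s}$ is at most $2e^\Gamma2^{s/2}e^{-\zeta/8}$.

Take $\zeta=B/2+8s\ln(4\sqrt2K^2)$. This bound becomes $(\delta/2)(4K^2)^{-s}$, and
$$(\sqrt\zeta+\sqrt{2s})^2\le2\zeta+4s\le B+s\beta .$$
There are at most $(2K^2)^s$ choices of $S$ and sizes. Summing over $s\ge1$, with probability at least $1-\delta/2$ we have $A(\theta)^2\le B+|S|\beta$ for all choices and all $\theta$.

Now take $S=\{k:H^2(\hat R_k(\theta),R_k(\theta))>\rho^2\}$. Since $n_k\rho^2\ge\beta$, the claim follows for deterministic models. Joint convexity of $Q$ extends it to mixtures. ∎

**Lemma 4.** *With probability at least $1-\delta/2$, every audit value in step 3 satisfies $H(a_k,R_k(\mu^t))\le\rho$.*

*Proof.* Index the audit samples by $k$ and the value of $\lambda_k$ while they are held. There are at most $K^3$ indices. Fix one sample $V$, from $D_k$. Consider a modified run that sets $x^t_k=\xi^t_k$ whenever it would consult $V$. This run is independent of $V$, and produces at most $K^2$ models by Lemma 2.

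We claim that every model audited on $V$ in the real run also occurs in the modified run. The runs coincide until $V$ is first consulted. Suppose they enter a round with the same multipliers and the same counters, except possibly $c_k$. They then compute the same $\mu^t$ and $\xi^t$, and the same $\ell^t_{k'}$ for $k'\ne k$. If the real run neither stops nor discards $V$, the minimum defining $y_t$ is attained at some $k'\ne k$. Both runs therefore use the same $y_t$, and the agreement persists. This proves the claim.

By Hoeffding's inequality and (1), $V$ errs by more than $\rho$ on a given model of the modified run with probability at most $2e^{-\beta}$. The total failure probability is at most $2K^5e^{-\beta}\le\delta/2$. ∎

### B.3 The Iterates Form a Configuration

Assume the conclusions of Lemmas 3 and 4. For every feasible $\mu$, the pair $(\mu,\mathbf R(\mu))$ is admissible in step 2. So the algorithm does not abort, and $\hat v\le v^*$. Also $\mathrm{err}_{\hat v}(\xi^t)=0$ for all $t$.

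**Closeness.** Step 3 gives $H(R_k(\mu^t),x^t_k)\le7\rho$. By convexity of $H^2$, we get $H(R_k(\hat\mu),u_k)\le7\rho$. Since $m\ge n/(14K\log_2K)$, this is the second bound.

**Optimality.** If the loop ends in step 4, then $x^T=\xi^T$ and $\mathrm{err}_{\hat v}(u)=0$. Assume it does not.

Consider a coordinate with $\ell^t_k>0$, so that $\ell^t_k=H^2(a_k,\xi^t_k)>36\rho^2$. Let $h_1$ and $h_2$ be the distances from $\hat R_k(\mu^t)$ to $R_k(\mu^t)$ and to $\xi^t_k$. Then
$$\ell^t_k\le(\rho+h_1+h_2)^2\le9\rho^2+3(h_1^2-\rho^2)_++3(h_2^2-\rho^2)_+ .$$
As $9\rho^2<\ell^t_k/4$, we obtain $\ell^t_k\le4(h_1^2-\rho^2)_++4(h_2^2-\rho^2)_+$. Lemma 3 and step 2 now give $\sum_kn_k\ell^t_k\le8B$. By the choice of $n_k$,
$$\sum_k\lambda^t_k\ell^t_k\le\frac{8B}{Km}\,W_t .$$

Consider the potential $\Phi=\sum_k\lambda_k(1+c_k)$. Doubling a multiplier and resetting its counter leaves $\Phi$ unchanged. So round $t$ multiplies $\Phi$ by at most $1+8By_t/(Km)$. The potential starts at $K$ and ends at $K^2$ or more, whence
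$$Y:=\sum_ty_t\ge\frac{Km\ln K}{8B}.$$
On the other hand, the total amount added to counter $k$ is
$$\sum_ty_t\ell^t_k\le\log_2\lambda^T_k+1\le3\log_2K .$$
Thus the value $\hat v$, the weights $p_t=y_t/Y$ and the pairs $(x^t,\xi^t)$ form a $\sigma$-configuration with $\sigma^2=35B/(Km)$. Its gap is $\mathrm{err}_{\hat v}(u)$. Therefore $\mathrm{err}_{v^*}(u)\le\mathrm{err}_{\hat v}(u)\le\omega(\sigma)$. Substituting $B$ and $m$ gives the first bound. ∎

## C Proof of Theorem 2

### C.1 A General Hiding Lemma

Suppose a draw from $D_k$ consists of a *context* $w$, which includes the label, and bits indexed by $(i,s)\in[N]\times[M]$. The instance is a fixed function of these. In the *null world*, the bits are independent given $w$, and bit $(i,s)$ has mean $\alpha_i(k,w)$. *World $(i,s)$* differs only in that this one bit has mean $\alpha'_i(k,w)$.

Assume that the likelihood ratio of one draw, against the null world, is always at most $1/\eta$. Put $\kappa_{ik}=\mathbf E_{w\sim D_k}\,\mathrm{kl}(\alpha'_i(k,w)\|\alpha_i(k,w))$.

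**Lemma 5.** *Suppose that $M\ge e^{20}K^2\eta^{-6}$, and that some probability vector $p$ satisfies*
$$n\max_k\sum_ip_i\kappa_{ik}\le\frac{\ln M}{4200}.$$
*Consider any learner with budget $n$ that outputs a randomized classifier. In some world $(i,s)$, with probability at least $1/2$, every rate of its output is within $\eta$ of the same classifier's rate in the null world.*

*Proof.* Put $b=(\ln M)/20$, and let $k_1,k_2,\dots$ be the distributions requested. Let $E_i$ be the event $\sum_t\kappa_{ik_t}>b$. Markov's inequality gives $\sum_ip_i\mathbf P_0(E_i)\le1/210$ in the null world. Fix $i$ with $\mathbf P_0(E_i)\le1/210$, and stop the learner just before any draw that would take this sum above $b$.

Write $\mathbf P_s$ for the law of the stopped transcript in world $(i,s)$, and $L_s$ for its likelihood ratio against $\mathbf P_0$. Let $\bar L=\frac1M\sum_sL_s$. Let $F_s$ be the event that the learner is not stopped, and some rate of its output differs by more than $\eta$ between world $(i,s)$ and the null world. Then $E_i\cup F_s$ is covered by the following four events.

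*(i) $L_s>\sqrt M$.* The chain rule gives $\mathbf E_s\ln L_s\le b$. Also $\mathbf E_s(-\ln L_s)_+=\mathbf E_0[L_s(-\ln L_s)_+]\le1$. So this event has probability at most $2(b+1)/\ln M\le1/5$.

*(ii) $\frac1M\sum_{s'\ne s}L_{s'}>20$.* For $s'\ne s$, bit $(i,s')$ keeps its null conditional law under $\mathbf P_s$. Hence $L_{s'}$ is a stopped martingale of mean one, and this event has probability at most $1/20$.

*(iii) $E_i$ holds and $\bar L\le21$.* Averaged over $s$, its probability is $\mathbf E_0[\bar L;\,E_i,\bar L\le21]\le1/10$.

*(iv) $F_s$ holds and $L_s\le\sqrt M$.* Fix a classifier and an index $k$. Let $J\in[0,1]$ be its probability of being correct on a given draw from $D_k$, and let $l_s$ be the likelihood ratio of that draw. Its rate changes by $\mathbf E_0[J(l_s-1)]$ between the two worlds. The functions $l_s-1$ are orthogonal in the null world, with squared norms at most $1/\eta$. By Bessel's inequality, the squared changes sum to at most $1/\eta$, so at most $\eta^{-3}$ changes exceed $\eta$. Hence $\sum_s\mathbf P_0(F_s)\le K\eta^{-3}$. Averaged over $s$, event (iv) has probability at most $K\eta^{-3}/\sqrt M\le e^{-10}$.

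The four bounds sum to less than $1/2$. Thus some $s$ has $\mathbf P_s(E_i\cup F_s)<1/2$. ∎

### C.2 Application to a Configuration

Take a $\sigma$-configuration with $N\le K+1$ pairs and gap above $\epsilon$. Let $M=\lfloor2^d/N\rfloor$. For $C$ large, $\ln M\ge d/2$ and $M\ge e^{20}K^2\eta^{-6}$.

The context is the label, with any fixed law under each $D_k$. Feature $(i,s)$ equals the label if bit $(i,s)$ is one, and its negative otherwise. The class consists of the $NM$ stumps that output a single feature. Let $\tilde x^i$ be $x^i$ clipped to $[\eta,1-\eta]^K$, and set $\alpha_i=\tilde x^i_k$ and $\alpha'_i=z^i_k$. By (1), (3) and the triangle inequality,
$$\sum_ip_i\kappa_{ik}\le13\ln(1/\eta)\,(2\sigma^2+4\eta)\le78\,\sigma^2\ln(1/\eta).$$
So Lemma 5 applies when $c$ is small.

In the world it provides, one stump has rates $z^i$, so $v^*\le v$. The null rates of any mixture lie in the convex hull of the $\tilde x^i$. They are therefore within $\eta$ of some $u$ in the convex hull of the $x^i$, and $\mathrm{err}_{v^*}(u)\ge\mathrm{err}_v(u)>\epsilon$. With probability at least $1/2$, the true rates are within a further $\eta$ of the null rates. ∎

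## D Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Fix a $\sigma$-configuration. Some $i$ has $\sum_kH^2(x^i_k,z^i_k)\le K\sigma^2$. By (1), the gap is at most $L\sigma\sqrt K$, which gives the first bound.

For the second, one of the convex sets contains points $z^i$ of total weight at least $1/N$. Let $\bar x$ and $\bar z$ be the weighted averages over these indices. Then $\mathrm{err}_v(\bar z)\le\epsilon/2$. By (1) and Jensen's inequality, $\|\bar x-\bar z\|_\infty\le\sigma\sqrt N$. So the gap is at most $\epsilon/2+L\sigma\sqrt N$. ∎

*Proof of Theorem 3.* We start with the upper bound. If $\tau(\epsilon/2)=0$, pair the rates of any model with those of a feasible $\epsilon/2$-optimal model. This configuration has gap at most $\epsilon/2$, so every model has error at most $\epsilon$ and no samples are needed.

Otherwise $\tau(\epsilon/2)\ge1/2$, because $H^2\le2$. Apply Theorem 1 with $\delta=1/3$. Choose $n$ so that the argument $\sigma$ of $\omega$ satisfies $\sigma^{-2}>\tau(\epsilon/2)$, and the second bound is at most $\epsilon/(2L)$. The error is then at most $\epsilon$. By Lemma 1, $n/d$ is polynomial in $KL/\epsilon$, so $n$ has the stated order.

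For the lower bound, assume $\tau(2\epsilon)>0$. Choose $\sigma$ with $\omega(\sigma)>2\epsilon$ and $\sigma^{-2}\ge\tau(2\epsilon)/2$. Apply Theorem 2 at accuracy $2\epsilon$ with $\eta=\min\{\sigma^2,\epsilon/(2L)\}$. Lemma 1 gives $\ln(1/\eta)=O(\ln(KL/\epsilon))$. With probability at least $1/2$, the error exceeds $2\epsilon-2L\eta\ge\epsilon$. ∎

## E Proof of Theorem 4

Constants in this section may depend on $\chi$, $U$ and $r$.

**Upper bounds.** In case (a) the feasible set is convex, so Lemma 1 applies with $N=1$. The bound $O(G/\epsilon^2)$ holds in every case by the first part of that lemma.

In case (b), $\chi$ is monotone on each segment in $U$, since it is continuous there and has connected level sets. So preimages of intervals in $U$ are convex. Cover $\chi(U)$ by intervals of length $\epsilon/2$. Choose one interval for each slice, require all blocks of that slice to lie in its preimage, and intersect with $\{\psi\le v\}$. This gives $O(\epsilon^{-r})$ convex sets to which Lemma 1 applies.

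For the lower bounds we use that $H(a,b)=O(|a-b|)$ on compact subsets of $(0,1)$.

**Lower bound in (a).** Let $z$ place all blocks at one point of $U$. Let $x$ move one block a distance $\Delta$ along the gradient of $\chi$. This single pair has $\sigma=O(\Delta)$ and gap $\Omega(\Delta)$. Take $\Delta$ to be a large constant multiple of $\epsilon$.

**Lower bound in (c).** There are $\alpha,\beta\in U$ on one level such that no point strictly between them is on that level. By compactness, $|\chi-\chi(\alpha)|\ge c$ on the middle half of the segment.

Let $N=\lfloor(G-1)/2\rfloor$, and let $p$ be uniform on $[N]$. In the first slice, designate one reference group, $N$ threshold groups and $N$ private groups. In $z^i$, threshold group $l$ is at $\beta$ if $i\ge l$. All other blocks are at $\alpha$. Obtain $x^i$ by moving private group $i$ a distance $\Delta$ along $\nabla\chi(\alpha)$. Then $\sigma^2=O(\Delta^2/N)$.

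Mix the $x^i$ with weights $q$. If some $q_i\ge1/2$, private group $i$ differs from the reference by $\Omega(\Delta)$ in $\chi$. Otherwise some tail sum $\sum_{i\ge l}q_i$ lies in $[1/4,3/4]$, and threshold group $l$ differs from the reference by at least $c$. Taking $\Delta$ to be a large constant multiple of $\epsilon$ gives $\tau(\epsilon)=\Omega(G/\epsilon^2)$.

**Lower bound in (b).** We first find two points on one level with different gradients. A convex level set lies in the tangent hyperplane at each of its points. By the implicit function theorem, it is an open piece of that hyperplane near any interior point of $U$.

Suppose $\nabla\chi$ were constant along every level set in the interior. The Hessian would annihilate all tangent directions and, being symmetric, would be a multiple of $\nabla\chi\nabla\chi^\top$. The unit normal would then have zero derivative, which gives case (a).

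So there are interior points $\alpha,\beta$ on one level with different gradients. Along the segment between them, the gradient is a positive multiple of one unit normal $\mathbf e$. We may assume it is longer at $\alpha$.

Write $(\zeta,y)$ for the point $\alpha+\zeta(\beta-\alpha)+y\mathbf e$. On a thin rectangle $[0,1]\times[0,y_0]$ inside $U$, we have $\partial_y\chi\ge c$. Define $h$ near zero by $\chi(1,h(t))=\chi(0,t)$. Then $h(0)=0$ and $h'(0)>1$. After decreasing $c$, there is $t_0>0$ such that $h'\ge1+c$ on $[0,t_0]$ and $h(t_0)\le y_0$. By convexity, $\chi$ is constant on the segment from $(0,t)$ to $(1,h(t))$. Hence, on the rectangle and for $t\in[0,t_0]$,
$$|\chi(\zeta,y)-\chi(0,t)|\ge c\,|y-(1-\zeta)t-\zeta h(t)| .\tag{4}$$

Let $N$ be the largest integer with $(N+1)\Delta\le t_0$ and $1+N+N^r\le G$. Let $p$ be uniform on $[N]^r$. Each slice has a reference group and $N$ threshold groups. The first slice also has a private group for every $i\in[N]^r$.

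In $z^i$, threshold group $l$ of slice $j$ is at $(1,h(i_j\Delta))$ if $i_j\ge l$. All other groups of that slice are at $(0,i_j\Delta)$. Thus $z^i$ is feasible. Obtain $x^i$ by adding $\Delta$ to the $y$-coordinate of private group $i$. Then $\sigma^2=O(\Delta^2/N^r)$.

Mix with weights $q$ and fix a slice $j$. Let $t=i_j\Delta$ for $i\sim q$, and let $\bar t=\mathbf Et$. The reference group is at $(0,\bar t)$. Take the least $l$ with $l\Delta\ge\bar t$. Threshold group $l$ is at a point $(\zeta,y)$ with $\zeta=\mathbf P(t\ge\bar t)$ and
$$y-(1-\zeta)\bar t-\zeta h(\bar t)=\mathbf E[t-\bar t;\,t<\bar t]+\mathbf E[h(t)-h(\bar t);\,t\ge\bar t]\ \ge\ \frac c2\,\mathbf E|t-\bar t| .$$
If $\mathbf E|t-\bar t|\ge\Delta/(4r)$ in some slice, (4) gives a violation of $\Omega(\Delta)$.

Otherwise, in every slice, $|t-\bar t|<\Delta/2$ with probability at least $1-1/(2r)$. At most one multiple of $\Delta$ is that close to $\bar t$, so a single index has $q_i\ge1/2$. Its private group lies at least $\Delta/2$ above the reference, and the violation is again $\Omega(\Delta)$.

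Taking $\Delta$ to be a large constant multiple of $\epsilon$ gives $\tau(\epsilon)=\Omega(N^r/\epsilon^2)$, where $N^r\asymp\min\{G,\epsilon^{-r}\}$. ∎

## F Proof of Theorem 5

**Upper bound.** For each $t$, the conditions $\psi\le v$, $b_g\ge1/4$ and $P_g\in[t,t+\gamma+\epsilon/4]$ for all $g$ define a convex set on which $\mathrm{err}_v\le\epsilon/4$. A grid of $O(1/\epsilon)$ values of $t$ covers $\{\mathrm{err}_v=0\}$. Apply both parts of Lemma 1, and then Theorem 3.

**Construction for the lower bound.** Put
$$\Delta=8\epsilon,\qquad N=\Big\lfloor\min\Big\{\frac{G-2}2,\frac1{300\Delta}\Big\}\Big\rfloor,\qquad t_i=\frac12+3i\Delta\quad(i\in[N]).$$
Write $t_i^-=t_i$ and $t_i^+=t_i+\gamma$. An instance consists of a *cell* and the bits of Appendix C.1, with $M=\lfloor2^d/N\rfloor$. The context is the cell together with the label. Stump $(i,s)$ predicts $+1$ when bit $(i,s)$ is one.

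There are $N$ pairs of groups. The two groups of pair $j$, indexed by a sign $\varsigma$, share four cells $(a,a')\in\{\pm1\}^2$ that no other group uses. In group $\varsigma$, a cell has probability $(1+\varsigma a/2)/4$, and the label on it is positive with probability
$$t_j^\varsigma+\frac{a'/8+\varsigma\Delta}{1+\varsigma a/2}\ \in[0,1].$$
The base rate is $t_j^\varsigma+\varsigma\Delta$. Suppose a classifier predicts $+1$ with probability $F(a,a')$ on these cells. With expectations taken over a uniform cell, and whenever $b_\varsigma\ge1/8$,
$$b_\varsigma=\mathbf EF+\tfrac\varsigma2\,\mathbf E[aF],\qquad b_\varsigma\,(P_\varsigma-t_j^\varsigma)=\tfrac18\mathbf E[a'F]+\varsigma\Delta\,\mathbf EF.\tag{5}$$

There are also two anchor groups. Anchor $\varsigma$ has two equally likely cells of its own, with positive-label probabilities $t_1^\varsigma$ and $t_N^\varsigma$. Any remaining groups are copies of an anchor.

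In the null world, the mean of bit $(i,s)$ depends only on $i$ and the cell:

- On pair $j\ne i$, it is $F=\frac12\big(1+2\Delta a/(t_i-t_j)+8(t_i-t_j)a'\big)$, which lies in $[0,1]$. By (5), the coverages are at least $1/3$ and the precisions are $t_i^\varsigma$.
- On the two cells of each anchor, it is $1-w$ and $w$, where $t_i=(1-w)t_1+wt_N$. The coverage is $1/2$ and the precision is $t_i^\varsigma$.
- On pair $i$, it is $1/2$.

In world $(i,s)$, bit $(i,s)$ changes only on pair $i$. In group $\varsigma$, with base rate $\pi$, its mean becomes $t_i^\varsigma/(2\pi)$ on positives and $(1-t_i^\varsigma)/(2(1-\pi))$ on negatives. This gives coverage $1/2$ and precision $t_i^\varsigma$, so stump $(i,s)$ is feasible.

These means are $1/2+O(\Delta)$. Hence one-draw likelihood ratios are at most two. Moreover, $\kappa_{ik}=O(\Delta^2)$ for the four distributions of pair $i$, and $\kappa_{ik}=0$ for the others.

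**No classifier is nearly feasible in the null world.** There the bits carry no information beyond the cell, so every classifier has the rates of some function $F$ of the cell. Suppose its violation is at most $2\epsilon$. Then all coverages exceed $1/8$, and all precisions lie in $[t,t+\gamma+2\epsilon]$, where $t$ is the smallest of them.

The anchors force $t\in[t_1-2\epsilon,t_N]$, so $|t-t_j|\le3\Delta/2$ for some $j$. Subtracting the two precision identities in (5) for pair $j$ gives
$$2\Delta\,\mathbf EF\le b_+(t+2\epsilon-t_j)-b_-(t-t_j)=(t-t_j)\,\mathbf E[aF]+2\epsilon\,b_+\le\Big(\frac{3\Delta}2+3\epsilon\Big)\mathbf EF .$$
Since $\mathbf EF>0$ and $\Delta=8\epsilon$, this is a contradiction.

**Conclusion.** Apply Lemma 5 with uniform $p$ and with $\eta$ a small constant multiple of $\epsilon$. Its hypotheses hold when $n\le c\,dN/\epsilon^2$ and $d\ge C\ln(G/\epsilon)$. In some world $(i,s)$, with probability at least $1/2$, the rates of the output are within $\eta$ of rates whose violation exceeds $2\epsilon$. Since $\phi$ is Lipschitz, the output violates the constraints by more than $\epsilon$. Finally, $N\asymp\min\{G,1/\epsilon\}$. ∎
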